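# Computing Optimal Nash Equilibria of Random Multiplayer Games in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a Nash equilibrium (NE) of maximum social welfare is NP-hard, and algorithms for the multiplayer problem are usually compared on games with independent uniform payoffs. We show that on these games the problem can be solved exactly in little more time than it takes to read the payoffs. Consider $n\ge3$ players with $m\ge2$ actions each, so that the input has $L=nm^n$ entries, and count arithmetic operations on real numbers. For every fixed $n$, we compute a welfare-optimal NE in expected time $O(L)$. When $n$ and $m$ are both arbitrary, we compute one in time $L^{1+o(1)}$ with probability $1-o(1)$ as $L\to\infty$. The randomness of the game affects only the running time: with probability one, the output is an exact optimal NE. The main step is a tail bound showing that an NE with average payoff at least $1-s/m$ exists except with a probability that decays faster than exponentially in $s$.

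## 1 Introduction

A multiplayer game can have many Nash equilibria (NEs), and they can differ greatly in quality. One therefore often wants an NE that optimizes an objective such as social welfare. This problem is NP-hard with two players [8, 12]. With three players, equilibria can be irrational, and deciding whether one reaches given payoffs is complete for the existential theory of the reals [5].

Zhang, An, and Subrahmanian [21] approach the multiplayer problem with a mixed-integer bilinear program built from correlation plans. Their algorithm is much faster than earlier methods in experiments, but its proven time bound is exponential. Like other work in this area [4, 10], they use games with independent uniform payoffs as a main benchmark, varying both the number of players and the number of actions. This paper determines the complexity of finding a welfare-optimal NE in that model.

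There are two obstacles. First, a large random game has no pure NE with probability about $1/e$ [9, 18], so a good mixed NE must be shown to exist. For an expected-time bound, the exceptions must be rare enough to pay for an exponential search. Second, finding a good NE does not prove that it is optimal. Every better NE has to be excluded, including those with large supports.

We overcome both obstacles by measuring how far the average payoff of an NE falls below the maximum payoff $1$. Our results, for independent uniform payoffs in $[0,1]$ and input size $L=nm^n$, are as follows.

- **Existence (Theorem 1).** For all $n\ge3$, the probability that no NE has average payoff at least $1-s/m$ is at most $e^{-Bs}$, for any constant $B$ and all sufficiently large $s$. The bound is uniform in $n$ and $m$.
- **Fixed number of players (Theorem 2).** For fixed $n\ge3$, an exact optimal NE can be computed in expected time $O(L)$. The objective may be social welfare, welfare with fixed positive weights, or the minimum payoff.
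- **Any number of players (Theorem 3).** For all $n\ge3$ and $m\ge2$, an exact welfare-optimal NE can be computed in time $L^{1+o(1)}$ with probability $1-o(1)$ as $L\to\infty$. This includes two-action games with many players.
- **Structure (Theorem 4).** For fixed $n\ge3$, with probability arbitrarily close to one, a welfare-optimal NE has bounded support and puts probability $1-O(1/m)$ on a single joint action.

We know of no earlier polynomial bound, even one that holds only with high probability, for computing optimal NEs of random games with three or more players.

## 2 Preliminaries

A game has players $N=\{1,\dots,n\}$, each with action set $[m]$, and payoff functions $u_i:[m]^n\to[0,1]$. It is **random** if all $L=nm^n$ payoffs are independent and uniform on $[0,1]$. Throughout, $n\ge3$ and $m\ge2$.

We work with the **costs** $c_i=1-u_i$, which are also independent and uniform, and the **total cost** $W=\sum_i c_i$. Both extend to mixed strategy profiles $x$ by taking expectations. A profile is an NE if every action in the support of $x_i$ minimizes $c_i(\cdot,x_{-i})$. The **level** of $x$ is
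$$\tau(x)=mW(x)/n,$$
so its average payoff is $1-\tau(x)/m$. Let $\tau^*\le m$ be the minimum level of an NE. The welfare-optimal NEs are those of level $\tau^*$. For a joint action $p$, the volume of a simplex gives
$$\Pr[W(p)\le yn]\le (yn)^n/n!\le (ey)^n. \tag{1}$$

Running time counts arithmetic operations and comparisons on real numbers. An NE is output exactly, as a real univariate representation [3]: its probabilities are rational functions of a specified real root of a univariate polynomial.

A **box** is a product $S=\prod_i S_i$ of nonempty action sets. Its **excess** is $\sigma(S)=\sum_i(|S_i|-1)$. With probability one, the restriction of a random game to any box has finitely many NEs [20]. We assume this from now on.

**Lemma 1.** *A procedure* Solve$(S)$ *lists all NEs of the game that are supported in $S$ in time $m\,n^{O(\sigma(S)+1)}$. The best NE over several boxes can be selected within the sum of these bounds. (Proofs are in Appendix B.)*

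## 3 Computing Optimal Nash Equilibria

Our algorithms list a family of boxes that contains every NE of low level, and call Solve on each box. If some NE of low level is found, the best one found is optimal. Section 3.1 shows that such an NE exists, Sections 3.2 and 3.3 construct the boxes, and Section 3.4 gives the running times.

### 3.1 Equilibria of Low Level

The best entries of a random game have cost of order $1/m$. When they do not form a pure NE, mixing with probability of order $1/m$ can be enough to stabilize them.

**Example 1.** *Suppose two players have the following costs on two of their actions each:*
$$\begin{pmatrix}1/m&1/2\\2/m&1/4\end{pmatrix},\qquad \begin{pmatrix}2/m&1/m\\1/4&1/2\end{pmatrix}.$$
*This $2\times2$ game has no pure NE. In its only NE, each player uses the second action with probability $4/(m+4)$ and has cost $3/(m+4)$.*

In Appendix A we show that a random two-player game has many almost pure NEs with disjoint supports. To pass to $n$ players, we fix a joint action $z$ of players $3,\dots,n$. The resulting two-player games are independent for different $z$. It suffices that, for one $z$, the other players are best responding to one of these NEs.

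**Theorem 1.** *For every $B\ge1$ there is an $s_0$ such that, for all $n\ge3$, $m\ge2$ and $s\ge s_0$,*
$$\Pr[\tau^*>s]\le e^{-Bs}.$$

It matters that $B$ is arbitrary. For fixed $n$, searching level $s$ costs $e^{O(s)}$, and the tail has to dominate this cost.

### 3.2 Listing Supports

Every action in the support of an NE of low level is cheap against the other players' strategies. By averaging, all the supports are then cheap against a single joint action.

**Definition 1.** *A **candidate** of level $s\ge1$ is a tuple $(p,b,S_1,\dots,S_n)$ such that:*

1. *$p$ is a joint action with $W(p)\le 2ns/m$;*
2. *$b_1,\dots,b_n$ are positive integers with $\sum_i b_i\le3n$; and*
3. *$S_i\subseteq[m]$ and $\sum_{a\in S_i}c_i(a,p_{-i})\le |S_i|\,b_is/m$ for each $i$.*

*For $\theta\ge1$, let $Z_s(\theta)$ be the sum of $\theta^{\sum_i|S_i|}$ over all candidates of level $s$.*

Empty sets $S_i$ are allowed only to simplify the counting.

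**Algorithm 1**

1. For $s=1,2,4,\dots$, call Solve on every candidate of level $s$ whose sets are nonempty.
2. Stop as soon as a round finds an NE of level at most $s$, and return the best NE of that round.

**Lemma 2.** *The supports of every NE of level at most $s$ occur in a candidate of level $s$. Round $s$ takes time $O(L+nmZ_s(n^C))$ for an absolute constant $C$. Moreover, with absolute constants in the exponents,*
$$\mathbb E\,Z_s(\theta)\le e^{O(n\theta s)},\qquad \big(\mathbb E\,Z_s(\theta)^2\big)^{1/2}\le m^{n/2}e^{O(n\theta^2s)}.$$

### 3.3 Many Players

When $n$ is large compared with $m$, a box of excess $\Theta(n)$ is too expensive to solve. In this subsection, $\ln m<n^{0.1}$ and $n$ exceeds a sufficiently large absolute constant. Put $\ell=\ln n$. We define a threshold $\beta$ and a **test** in two cases.

- If $m\le\ell^4$, let $\beta=0.49$ and $d=\lceil\log_2\ell\rceil$. The test requires the average of $W$ to exceed $0.495n$ on every box in which $d$ players have two actions and the others have one.
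- If $m>\ell^4$, let $\beta=\ell/m$. The test requires that, whenever $W(p)\le10\beta n$, every joint action differing from $p$ in exactly one coordinate has $W>n/(200\ell)$.

**Lemma 3.** *With probability $1-o(1)$ as $n\to\infty$, some NE has $W\le\beta n$.*

For a profile $x$, let $p$ consist of a most likely action of each player. Let $x(p)=\prod_i x_i(p_i)$ and $\Lambda=\sum_i(1-x_i(p_i))$.

**Lemma 4.** *The test takes time $L^{1+o(1)}$ and passes with probability $1-o(1)$. If it passes, every profile $x$ with $W(x)\le\beta n$ satisfies $\Lambda\le n^{0.01}/m$ and $x(p)\ge n^{-0.01}$.*

Such a profile can be approximated by samples that differ from $p$ in few places. The approximation is accurate enough to identify the action of almost every player.

**Definition 2.** *Let $K=m\lceil n^{0.4}\rceil$. A **sketch** with center $p$ is a sequence of joint actions $q^1,\dots,q^K$ whose Hamming distances to $p$ sum to at most $\sqrt n$, and of which at least an $n^{-0.02}$ fraction equal $p$. Its box is given by*
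$$\hat c_i(a)=\frac1K\sum_{l=1}^K c_i(a,q^l_{-i}),\qquad S_i=\Big\{a:\hat c_i(a)\le\min_{a'}\hat c_i(a')+n^{-0.1}/m\Big\}.$$
*The sketch is **admissible** if $p\in S$.*

**Algorithm 2**

1. If $(n,m)$ is outside the range of this subsection, or the test fails, run Algorithm 1 and return its output.
2. Call Solve on the box of every admissible sketch.
3. If an NE with $W\le\beta n$ is found, return the best NE found. Otherwise run Algorithm 1.

**Lemma 5.** *If the test passes, every NE with $W\le\beta n$ is supported in the box of an admissible sketch. All sketches can be evaluated in time $L^{1+o(1)}$. With probability $1-o(1)$, the sum of $2^{\sigma(S)}$ over the admissible sketches is at most $\exp(n^{0.93})$.*

### 3.4 Complexity

Lemmas 2 and 5 show that both algorithms return a welfare-optimal NE. Their running times are as follows.

**Theorem 2.** *For every fixed $n\ge3$, Algorithm 1 runs on a random game in expected time $O(L)$. With one additional round, it finds within the same bound an NE maximizing $\min_i u_i$, or one maximizing $\sum_i\alpha_iu_i$ for fixed weights $\alpha_i>0$.*

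**Theorem 3.** *There is a function $\varepsilon(L)\to0$ such that, for all $n\ge3$ and $m\ge2$, Algorithm 2 runs on a random game in time at most $L^{1+\varepsilon(L)}$ with probability at least $1-\varepsilon(L)$.*

The same estimates describe the optimal NEs.

**Theorem 4.** *(i) For fixed $n\ge3$ and $\delta>0$, there is a constant $D$ with the following property. For every $m$, with probability at least $1-\delta$, every welfare-optimal NE has level in $[1/D,D]$, uses at most $D$ actions in total, and puts probability at least $1-D/m$ on one joint action.*

*(ii) If $n\to\infty$ and $\ln m<n^{0.1}$, then with probability $1-o(1)$ at most $2n^{0.93}$ players randomize in any welfare-optimal NE.*

## 4 Related Work

The closest earlier result is due to Bárány, Vempala, and Vetta [2]. They show that random two-player games with Gaussian or uniform payoffs have, with high probability, an NE with supports of size at most two. This gives a fast algorithm for finding some NE, and they ask for an expected polynomial-time algorithm. Collevecchio et al. [7] give one for random two-player win-lose games in almost all parameter ranges. Neither paper treats optimal NEs or more than two players. We use the correspondence from [2] between supports of NEs and facets of two independent random polytopes. Our facets have growing dimension and almost pure normals, which is what yields Theorem 1.

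Pure NEs of random multiplayer games are studied in [9, 18], and the expected number of mixed NEs in a rotation-invariant model in [14, 15]. Searching small supports first is a known heuristic for finding one NE [17]. Mathematical programming methods [6, 10, 19, 21] apply to arbitrary games, but have no polynomial bounds of the kind proved here. Our sketches adapt the sampling method of [1, 13], which produces approximate NEs. We use samples only to locate supports and then solve exactly.

## 5 Limitations

The results concern independent uniform payoffs and a real-number model of computation. The expected-time bound requires fixed $n$. For growing $n$, we prove only a high-probability bound, and only for social welfare. We do not treat the payoff of a single player, which is the main experimental objective in [21], or the minimization of an adversary's payoff. The constants are large, and we make no claim about speed on small games or about the running time of the solver in [21].

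## 6 Conclusion

Random uniform multiplayer games typically have almost pure NEs of very high welfare, and few supports can compete with them. Consequently, an exact welfare-optimal NE can be computed in expected linear time for a fixed number of players, and in near-linear time with high probability for any number of players.

## References

[1] Y. Babichenko, S. Barman, and R. Peretz. Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research*, 2017.

[2] I. Bárány, S. Vempala, and A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms*, 2007.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[4] K. Berg and T. Sandholm. Exclusion method for finding Nash equilibrium in multiplayer games. *AAAI*, 2017.

[5] M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196.

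[6] J. Černý, S. Das Gupta, and C. Kroer. Spatial branch-and-bound for computing multiplayer Nash equilibrium. arXiv:2508.10204.

[7] A. Collevecchio, G. Lugosi, A. Vetta, and R.-R. Zhang. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846.

[8] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 2008.

[9] M. Dresher. Probability of a pure equilibrium point in $n$-person games. *Journal of Combinatorial Theory*, 1970.

[10] S. Ganzfried. Fast complete algorithm for multiplayer Nash equilibrium. arXiv:2002.04734.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[12] I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*, 1989.

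[13] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[14] A. McLennan. The expected number of Nash equilibria of a normal form game. *Econometrica*, 2005.

[15] A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 2005.

[16] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

[17] R. Porter, E. Nudelman, and Y. Shoham. Simple search methods for finding a Nash equilibrium. *Games and Economic Behavior*, 2008.

[18] Y. Rinott and M. Scarsini. On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior*, 2000.

[19] T. Sandholm, A. Gilpin, and V. Conitzer. Mixed-integer programming methods for finding Nash equilibria. *AAAI*, 2005.

[20] R. Wilson. Computing equilibria of $N$-person games. *SIAM Journal on Applied Mathematics*, 1971.

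[21] Y. Zhang, B. An, and V. S. Subrahmanian. Computing optimal Nash equilibria in multiplayer games. *NeurIPS*, 2023.

# Appendix

## A Almost Pure Equilibria of Two-Player Games

Let $k$ be a large integer, $w=(\ln k)^2$, $t=w^k$, and $m\ge t^{10/9}$. Asymptotics in this appendix are for $k\to\infty$, uniformly in $m$. For constants $C,c>0$, we have $C^k=t^{o(1)}$, while $k^{-ck}$ is smaller than every fixed power of $1/t$.

Call an $m\times m$ game **rich** if it has at least $t^{1.5}$ NEs such that:

- their support boxes are pairwise disjoint;
- both players' costs are at most $t^{1.1}/m$; and
- each player puts probability at least $1-t^{1.1}/m$ on one action.

**Proposition 1.** *A random $m\times m$ game is rich with probability $1-o(1)$.*

Let $F$ be the row player's cost matrix, with rows $F_r$, and let $T$ be a set of $k$ columns. A **label** $\omega$ on $T$ consists of a **main** column $b\in T$ and weights $\omega_j$ for $j\in T$. The other columns are **light** and have $\omega_j\in[w,2w]$. The main weight is determined by
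$$\prod_{j\in T}\omega_j=mk^k/k!.$$
Thus $\omega_b=mt^{-1+o(1)}$, which exceeds every fixed power of $k$. A random label has a uniform main column and independent uniform light weights.

Let $\tilde\omega$ be $\omega$ with the main weight multiplied by $k^{-5}$, extended by zero outside $T$. Call row $r$ **cheap** if $\langle\tilde\omega,F_r\rangle\le k+k^{0.6}$. Stirling's formula gives
$$m\,e^{k+k^{0.6}}\Big/\prod_{j\in T}\tilde\omega_j\le e^{2k^{0.6}}. \tag{2}$$
For $U$ uniform on $[0,1]$, put $\varphi(\zeta)=\mathbb E e^{-\zeta U}=(1-e^{-\zeta})/\zeta$. This function is log-convex, with $\varphi(0)=1$ and $\varphi(\zeta)\le1/\zeta$.

The points $y_r=(\omega_jF_{rj})_{j\in T}$ are independent and uniform in $Q=\prod_{j\in T}[0,\omega_j]$. Consider the linear program
$$\max v\quad\text{s.t.}\quad\langle\rho,y_r\rangle\ge v\ \ (r\in[m]),\qquad\rho\ge0,\qquad\sum_{j\in T}\rho_j=k. \tag{3}$$
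This is a zero-sum game with independent continuous entries. Almost surely, its primal and dual optima are unique, and the number of tight rows equals the number of positive coordinates of $\rho$.

The label **succeeds** if, at the optimum, all $\rho_j>0$, $\rho_b\ge k^{-5}$, $v\le2k$, and every tight row is cheap. In that case let $S(T,\omega)$ be the set of $k$ tight rows. It is the set of best responses to the column strategy proportional to $(\rho_j\omega_j)_{j\in T}$. The best-response cost and the probability of the light columns are both at most $2wk^6/\omega_b\le t^{1.1}/m$.

**Lemma 6.** *Every label succeeds with probability $1-o(1)$, uniformly over labels.*

*Proof.* (i) We first bound $v$ from below. By the volume of a simplex, $\Pr[\langle\mathbf 1,y_r\rangle\le k-\ln k]\le(1-\ln k/k)^k/m\le1/(km)$. Taking $\rho=\mathbf 1$ shows that $v\ge k-\ln k$ with probability at least $1-1/k$.

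Let $V$ be the probability that a fresh uniform point $y\in Q$ has $\langle\rho,y\rangle<v$. If it does, it is one of at most $k$ tight points of the program on all $m+1$ points. Exchangeability gives $\mathbb EV\le k/(m+1)$; this is the sampling argument of [11]. So $V\le k^2/m$ with probability at least $1-1/k$. Assume both events.

(ii) We show that the tight rows are cheap. Put $\rho_j^+=\max(\rho_j,1/10)$ for light $j$, $\rho_b^+=\max(\rho_b,k^{-5})$, and $v'=\min(v,2k)$. A uniform point of the simplex $\{y\ge0:\langle\rho^+,y\rangle<v'\}$ has $y_j>\omega_j$ with probability
$$(1-\rho_j^+\omega_j/v')_+^k\le e^{-w/20}=o(1/k).$$
At least half of the simplex therefore lies in $Q$, and
$$\frac{k^2}{m}\ge V\ge\frac{(v'/k)^k}{2m\prod_j\rho_j^+}.$$
Let $\psi_j=\rho_j-1-\ln\rho_j^+$. Then $\psi_j\ge\frac12(1-\rho_j)_+^2$ and $\sum_j\psi_j=-\ln\prod_j\rho_j^+$. Hence $(v'/k)^k\exp(\sum_j\psi_j)\le2k^2$. Together with (i), this gives
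$$v=v'\le k+3\ln k,\qquad\sum_j\psi_j\le4\ln k.$$
If $\rho_b<k^{-5}$, then $\psi_b\ge5\ln k-1$, which is impossible. Light coordinates of $y_r$ are at most $2w$. So, by Cauchy–Schwarz, a tight row satisfies
$$\langle\tilde\omega,F_r\rangle\le v+\sum_{j\ne b}(1-\rho_j)_+y_{rj}\le v+\sqrt{8\ln k}\cdot2w\sqrt k\le k+k^{0.6}.$$

(iii) We show that all $\rho_j$ are positive. Put $h=(\ln k)/10$. By the exponential Markov inequality and (2), the expected number of cheap rows whose light coordinates $y_{rl}$ are all at most $2h$ is at most
$$e^{2k^{0.6}}(1-e^{-2h})^{k-1}=o(1).$$
Assume there is no such row. The dual optimum is a distribution $\lambda$ on the tight rows with $\sum_r\lambda_ry_{rl}\le v/k\le2$ for all $l\in T$. Thus $\max_r\lambda_r\le1/h$.

Suppose $\rho_j=0$ for a light $j$. Then $\lambda$ equals the dual optimum $\lambda^{(j)}$ of (3) with column $j$ deleted, and $\sum_r\lambda^{(j)}_rF_{rj}\le2/w$. But $\lambda^{(j)}$ is independent of column $j$. Given any $\lambda^{(j)}$ with entries at most $1/h$, log-convexity of $\varphi$ gives
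$$\Pr\Big[\sum_r\lambda_r^{(j)}F_{rj}\le2/w\Big]\le e^h\prod_r\varphi(h\lambda^{(j)}_rw/2)\le e^h\varphi(w/2)^h\le(2e/w)^h=o(1/k).$$
A union bound over $j$ completes the proof. □

For $|T\cap T'|=j$ and independent random labels $\omega,\omega'$, let $P_{i|j}$ be the probability that both succeed and $|S(T,\omega)\cap S(T',\omega')|=i$.

**Lemma 7.** *If $i\ge1$ and $j\le k/10$, then $P_{i|j}\le t^{-0.85}$. If $i>k/10$, then $P_{i|j}\le t^{-2}$ for every $j$.*

*Proof.* Fix the labels, and let $\mu$ be the expected number of rows that are cheap for both. At least $i$ such rows exist with probability at most $\mu^i$. Average the two inequalities defining cheapness, and apply the exponential Markov inequality and (2):
$$\mu\le e^{2k^{0.6}}\prod_l\gamma_l,\qquad\gamma_l=\frac{\varphi((\tilde\omega_l+\tilde\omega'_l)/2)}{\sqrt{\varphi(\tilde\omega_l)\varphi(\tilde\omega'_l)}}\le1.$$

A column that is light in one set and absent from the other has $\gamma_l\le3/\sqrt w$. There are at least $2(k-j-1)$ such columns. For $j\le k/10$, this gives $\mu\le t^{-0.9+o(1)}$, which proves both claims in this case.

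Now let $j>k/10$, and let $J$ be the set of columns that are light in both labels. Then $|J|\ge k/11$. For $l\in J$,
$$\gamma_l\le\frac{2\sqrt{\omega_l\omega'_l}}{(\omega_l+\omega'_l)(1-e^{-w})}\le\frac{\exp(-(\omega_l-\omega'_l)^2/(32w^2))}{1-e^{-w}}.$$
If $\sum_{l\in J}(\omega_l-\omega'_l)^2/w^2\ge k^{0.7}$, then $\mu\le e^{-k^{0.6}}$, and $\mu^i\le e^{-k^{1.6}/10}$ for $i>k/10$. Otherwise, $(\omega'_l/w)_{l\in J}$ lies within distance $k^{0.35}$ of $(\omega_l/w)_{l\in J}$. This vector is uniform in a unit cube, so the volume of a ball bounds the probability by $(14k^{-0.15})^{k/11}$. Both bounds are $o(t^{-2})$. □

*Proof of Proposition 1.* For a $k$-set $S$ of rows and a $k$-set $T$ of columns, let $f(S,T)$ be the probability, over a random label and given $F$, that the label succeeds and $S(T,\omega)=S$. Define $g(S,T)$ in the same way from the column player's costs, with rows and columns exchanged. If $f(S,T)g(S,T)>0$, then $S\times T$ is the support of an NE with the required costs and probabilities.

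Let $X=\sum_{S,T}f(S,T)g(S,T)$, and let $\pi=1-o(1)$ be the probability that a random label succeeds. By symmetry, $\mathbb Ef(S,T)=\mathbb Eg(S,T)=\pi/\binom mk$. The two cost matrices are independent, so $\mathbb EX=\pi^2$.

Let $n_i$ be the number of ordered pairs of $k$-sets with intersection of size $i$. If $|S\cap S'|=i$ and $|T\cap T'|=j$, symmetry gives
$$\mathbb E[f(S,T)f(S',T')]=P_{i|j}/n_i,\qquad\mathbb E[g(S,T)g(S',T')]=P_{j|i}/n_j.$$
There are $n_in_j$ such quadruples, so
$$\mathbb EX^2=\sum_{i,j=0}^kP_{i|j}P_{j|i}.$$
The term $i=j=0$ is at most $1$. By Lemma 7, the terms with exactly one zero index sum to at most $2kt^{-0.85}$, and those with $i,j\ge1$ sum to at most $k^2t^{-1.7}$. Hence $X\ge1/2$ with probability $1-o(1)$.

Let $Y$ be the part of $X^2$ contributed by pairs of intersecting or equal boxes. These are exactly the pairs with $i,j\ge1$, so $Y\le t^{-1.6}$ with probability $1-o(1)$. The Motzkin–Straus inequality [16] states that nonnegative vertex weights $\nu$ on a graph with independence number $R$ satisfy
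$$\sum_{u=u'\text{ or }u\sim u'}\nu_u\nu_{u'}\ge\Big(\sum_u\nu_u\Big)^2\Big/R,$$
where the sum on the left is over ordered pairs. Apply it to the intersection graph of the boxes with $fg>0$. This gives at least $X^2/Y\ge t^{1.5}$ pairwise disjoint boxes. □

## B Proofs

**Proof of Lemma 1.** The case $\sigma=\sigma(S)=0$ is immediate. Otherwise, the players with $|S_i|\ge2$ have at most $2\sigma$ actions in total. For these players, write $x_i(a)=y_{ia}^2$ and impose
$$\sum_{a\in S_i}y_{ia}^2=1,\qquad c_i(a,x_{-i})=v_i+r_{ia}^2,\qquad y_{ia}r_{ia}=0\qquad(a\in S_i).$$
The solutions form a finite set that projects onto the NEs of the restricted game. This set is the zero set of one sum of squares, of degree at most $4n$ in $O(\sigma)$ variables.

For a bounded real zero set of a polynomial of degree $d$ in $k$ variables, one can compute a point in every connected component in $d^{O(k)}$ operations, as real univariate representations of degree $d^{O(k)}$. Sign tests at these points and comparisons of the resulting algebraic numbers take time polynomial in the sizes of the representations and of the polynomials involved [3, Chapters 10–12]. We use sign tests to check the $nm$ best-response inequalities of the full game. To select the best NE, process the boxes in order of increasing excess and charge each comparison to the later box. □

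**Proof of Theorem 1.** We may assume $s\le m$, since $\tau^*\le m$. Take the largest $k$ with $t=(\ln k)^{2k}\le s^{0.8}$. Then $t=s^{0.8-o(1)}$, and Proposition 1 applies. Let $\delta=o(1)$ be the probability that a random two-player game is not rich. For each rich game, fix $R=\lceil t^{1.5}\rceil\ge s^{1.1}$ NEs as in the definition.

Let $\mathcal Z=[m]^{n-2}$ and $M=|\mathcal Z|\ge s$. A strategy pair $\xi$ of players 1 and 2 induces a game among the other players. Call $z\in\mathcal Z$ a **completion** of $\xi$ if it is a pure NE of this induced game and the total cost of players $3,\dots,n$ at $z$ is at most $ns/(2m)$.

(i) We show that each chosen NE $\xi$ of a fixed rich game has a completion with probability at least $1/4$. The induced game has independent, identically distributed continuous costs, so its number of pure NEs has mean $1$. Two joint actions at Hamming distance one are almost surely not both NEs, and at larger distance the two events are independent. The second moment is therefore at most $2$, and a pure NE exists with probability at least $1/2$.

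Let $(p_1,p_2)$ be the most likely action pair of $\xi$. For $i\ge3$, let $\mu_i(z)$ be the minimum, over the action of player $i$, of its cost when the other players use their actions in $(p_1,p_2,z)$. At a pure NE $z$, player $i$ has cost at most $\mu_i(z)+2t^{1.1}/m$. By symmetry among each player's actions, the event that $z$ is a pure NE is independent of the $\mu_i(z)$. These have mean $1/(m+1)$. Thus the expected number of pure NEs with $\sum_i\mu_i(z)>4n/m$ is at most $1/4$. Since $4+2t^{1.1}\le s/2$, the claim follows.

(ii) Fix a rich game $H$, and let $Y$ count the $z$ that complete at least one of its chosen NEs. These NEs have disjoint boxes, so their sets of completions are independent. By symmetry, a uniformly chosen completion, when one exists, is uniform in $\mathcal Z$. Put
$$\eta=e^{-2B}/2,\qquad y_0=\frac{M(1-e^{-2Bs/M})}{1-\delta}.$$
For large $s$, we have $\delta\le\eta$, and hence $y_0\le4Bs$ and $y_0\le(1-\eta)M$. Reveal the completions one NE at a time. While fewer than $y_0$ have been seen, each step reveals a new one with probability at least $\eta/4$. Since $R\ge s^{1.1}$, the Chernoff bound gives
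$$\Pr[Y<y_0]\le e^{-\eta R/32}\le e^{-2Bs}.$$

(iii) Let $H_z$ be the game between players 1 and 2 when the others play $z$. The games $H_z$ are independent of each other and of $c_3,\dots,c_n$. If $H_z$ is rich and $z$ completes one of its chosen NEs $\xi$, then $(\xi,z)$ is an NE of level at most $s$. Let $q_z$ be the probability of this event given $c_3,\dots,c_n$. Then $\sum_zq_z=(1-\delta)\,\mathbb E_HY$, where $H$ is a random game conditioned to be rich. Independence, the AM–GM inequality, and Jensen's inequality give
$$\Pr[\tau^*>s]\le\mathbb E\prod_z(1-q_z)\le\mathbb E\Big(1-\frac{(1-\delta)\mathbb E_HY}{M}\Big)^M\le\mathbb E_H\,\mathbb E\Big(1-\frac{(1-\delta)Y}{M}\Big)^M.$$
The last power is at most $e^{-2Bs}$ when $Y\ge y_0$. By (ii), the probability is at most $2e^{-2Bs}\le e^{-Bs}$. No threshold on $s$ in this proof depends on $n$ or $m$. □

**Proof of Lemma 2.** Let $x$ be an NE of level at most $s$, with supports $S_i$. Let $\bar c_i(p)$ be the average of $c_i(a,p_{-i})$ over $a\in S_i$. For $p$ drawn from $x$, we have $\mathbb E\bar c_i(p)=c_i(x)$. So some $p$ satisfies $W(p)+\sum_i\bar c_i(p)\le2ns/m$. Taking $b_i=\lfloor m\bar c_i(p)/s\rfloor+1$ gives a candidate.

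The joint actions satisfying condition 1 are found in time $O(L)$. The sets satisfying condition 3 are closed under deleting their costliest action, so depth-first search lists them in time $O(m)$ each. Lemma 1 then gives the time bound.

Fix $p$ and $b$. A set satisfying condition 3 has $\sum_{a\in S_i}(1-mc_i(a,p_{-i})/(b_is))\ge0$. Therefore
$$\sum_{S_i}\theta^{|S_i|}\le\prod_{a\in[m]}\big(1+e\theta\,e^{-mc_i(a,p_{-i})/(b_is)}\big).$$
Bound the factor $a=p_i$ by $1+e\theta$. The remaining factors, over all $i$, are independent of each other and of $W(p)$. Each has mean at most $1+e\theta b_is/m$ and second moment at most $1+(1+e\theta)^2b_is/m$. By (1), condition 1 has probability at most $(2es/m)^n$. There are $m^n$ choices of $p$ and at most $8^n$ choices of $b$, and $\sum_ib_i\le3n$. Summing means gives the first estimate, and summing $L^2$ norms gives the second. □

**Proof of Lemma 3.** By passing to subsequences, assume that $m\to\infty$ or that $m$ is constant. In the first case $\beta m\to\infty$, and Theorem 1 applies with $s=\beta m$. So let $m$ be constant, in which case $\beta=0.49$ for large $n$.

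A **square** is a box in which two players have two actions and the others have one. Call it **live** if it is the support of an NE whose mixing probabilities lie in $[1/3,2/3]$. The two mixing players' costs determine these probabilities. Their equilibrium conditions hold with a probability $\pi_m>0$ that depends only on $m$. Given their costs, each other player is best responding independently with probability $1/m$. The number $X$ of live squares therefore has mean $\binom n2\binom m2^2\pi_m=\Theta(n^2)$.

Squares at Hamming distance at least two depend on disjoint cost entries. Each square has $O(n^3)$ others within distance one. For such a pair, choose a joint action $q$ in the second square but not the first, and condition on the costs of the at most four mixing players. For all but at most four of the other players $i$, the entries $c_i(\cdot,q_{-i})$ are not used by the first square.

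For such an $i$, consider the event that:

- $c_i(q)>0.9$;
- $c_i(a,q_{-i})<0.1$ for a fixed $a\ne q_i$; and
- all other entries of $c_i$ used by either square lie in $[0.49,0.51]$.

This event has probability at least some $\eta_m>0$. By symmetry, it is independent of player $i$ best responding in the first square. It prevents player $i$ from best responding in the second, where $q$ has weight at least $1/9$. So both squares are live with probability at most $((1-\eta_m)/m)^{n-8}$. All close pairs together contribute $O(n^5)(1-\eta_m)^n=o(1)$ to $\mathbb EX^2$. Hence $X>0$ with probability $1-o(1)$.

Given that a square is live and given its mixing probabilities, the other players' costs are independent. Each is the minimum of $m\ge2$ independent copies of a variable $\chi$, where $\chi$ is a weighted average of independent uniform variables with a weight at least $1/9$. For an independent copy $\chi'$, its mean is at most
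$$\tfrac12-\tfrac12\mathbb E|\chi-\chi'|\le\tfrac12-\tfrac1{54}<0.482.$$
By Hoeffding's inequality, the expected number of live squares with $W>0.49n$ is $O(n^2)e^{-\Omega(n)}=o(1)$. □

**Proof of Lemma 4.** Let $q,q'$ be independent samples from $x$, and let $\Delta$ be their Hamming distance.

(i) Suppose $m\le\ell^4$. The test examines at most $m^n(nm)^d$ boxes, which takes time $L^{1+o(1)}$. By Hoeffding's inequality, each fails with probability $e^{-\Omega(n2^d)}=e^{-\Omega(n\ell)}$. A union bound suffices because $\ln m=O(\ln\ell)$.

Suppose the test passes. Given the unordered pairs $\{q_i,q'_i\}$, the sample $q$ is uniform on the box that they span. If $\Delta\ge d$, this box is a disjoint union of tested boxes. Thus $0.495\Pr[\Delta\ge d]\le0.49$, and
$$0.01\le\Pr[\Delta<d]\le2^d\,\mathbb E2^{-\Delta}\le2^de^{-\mathbb E\Delta/2}.$$
Since $\mathbb E\Delta=\sum_i(1-\|x_i\|_2^2)\ge\Lambda$, we obtain $\Lambda=O(\ln\ell)$. Also $x_i(p_i)\ge1/m$ implies $x_i(p_i)\ge m^{-2(1-x_i(p_i))}$. So $x(p)\ge m^{-2\Lambda}=e^{-O((\ln\ell)^2)}$. Both claimed bounds follow for large $n$.

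(ii) Suppose $m>\ell^4$. The test takes time $O(nmL)=L^{1+o(1)}$. By (1), it fails with probability at most
$$m^n\cdot nm\cdot(10e\beta)^n\big(e/(200\ell)\big)^n\le nm2^{-n}=o(1).$$

Suppose it passes. Obtain $r$ from $q$ by copying from $q'$ the first coordinate in which they differ, with $r=q$ if there is none. Swapping this coordinate preserves the law of $(q,q')$, so $r$ has law $x$. If $q\ne q'$, then $W(q)>10\beta n$ or $W(r)>n/(200\ell)$. Markov's inequality gives
$$\Pr[q\ne q']\le1/10+200\ell^2/m\le1/5.$$
Therefore $x(p)\ge\Pr[q=q']\ge4/5$, and $W(p)\le10\beta n$. The joint actions at distance one from $p$ have total probability at least $x(p)\Lambda$, and each has $W>n/(200\ell)$. Hence $\Lambda\le250\ell^2/m\le n^{0.01}/m$. □

**Proof of Lemma 5.** Let $x$ be an NE with $W(x)\le\beta n$, and draw $K$ independent samples from it. By Lemma 4, their total distance to $p$ has mean $K\Lambda\le2n^{0.41}$. The number of samples equal to $p$ is binomial with mean at least $Kn^{-0.01}\ge n^{0.39}$. So the samples form a sketch with probability $1-o(1)$.

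For a sample $q$, the variable $c_i(a,q_{-i})$ lies in $[0,1]$ and equals $c_i(a,p_{-i})$ except with probability at most $\Lambda$. Its variance is therefore at most $\Lambda$. Bernstein's inequality gives
$$\Pr\big[|\hat c_i(a)-c_i(a,x_{-i})|>n^{-0.1}/(2m)\big]\le2e^{-n^{0.19}/12}.$$
Since $\ln m<n^{0.1}$, some sketch has error at most $n^{-0.1}/(2m)$ for all $i$ and $a$. Its box contains the support of $x$, and hence contains $p$.

A sketch is determined by its center and at most $\sqrt n$ triples consisting of a sample, a player, and an action. So there are $e^{O(n^{0.6})}$ sketches per center, and all can be evaluated in time $m^ne^{O(n^{0.6})}=L^{1+o(1)}$.

Now fix a sketch. The variables $\hat c_i(a)$ are independent, and for each $i$ they are identically distributed. Each includes a uniform variable with coefficient at least $n^{-0.02}$, so its density is at most $n^{0.02}$. An interval of length $n^{-0.1}/m$ thus has probability at most $\kappa=n^{-0.08}/m$. Choosing the minimizer and $r\le m-1$ further members of $S_i$, and integrating over the quantile $u$ of the minimum, gives
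$$\mathbb E\binom{|S_i|-1}{r}\le m\binom{m-1}{r}\kappa^r\int_0^1(1-u)^{m-1-r}\,du=\binom mr\kappa^r.$$
It follows that $\mathbb E4^{|S_i|-1}\le(1+3\kappa)^m\le e^{3n^{-0.08}}$.

By symmetry, given $|S_i|$, the probability that $p_i\in S_i$ is $|S_i|/m\le2^{|S_i|-1}/m$. Therefore
$$\mathbb E\big[\mathbf 1_{\text{admissible}}\,2^{\sigma(S)}\big]\le m^{-n}e^{3n^{0.92}}.$$
Summing over all sketches and applying Markov's inequality proves the last claim. □

**Proof of Theorem 2.** Algorithm 1 stops at the first power of two $s\ge\max(1,\tau^*)$. For the other objectives, run one more round at level $Ds$ and select the best NE for that objective. Here $D=n$ for the minimum payoff, and $D=\max_i\alpha_i/\min_i\alpha_i$ for weighted welfare. An optimal NE for either objective has level at most $D\tau^*$, so this round finds it.

Round $s\ge2$, and the additional round that may follow it, are run only if $\tau^*>s/2$. Let $P_s$ be the probability of this event. By Lemma 2 and Cauchy–Schwarz, their expected cost is at most
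$$O(m^n)P_s+m^{1+n/2}e^{C's}P_s^{1/2},$$
where $C'$ depends only on $n$ and $D$. The same bound with $P_1=1$ covers the first round. Theorem 1 with $B=4(C'+1)$ gives $P_s^{1/2}\le e^{-(C'+1)s}$ for all $s$ above a constant. The sum over $s$ is thus $O(m^n+m^{1+n/2})=O(L)$. □

**Proof of Theorem 3.** It suffices to prove the bound along every sequence with $L\to\infty$ that stays in one of the following two cases.

(i) Suppose $\ln m\ge n^{0.1}$, so that $m\to\infty$ and Algorithm 1 is run. Let $s$ be the least power of two above $\sqrt{\ln m}$. By Theorem 1, Lemma 2, and Markov's inequality, with probability $1-o(1)$ we have $\tau^*\le s$ and $Z_s(2)\le e^{O(ns)}$. For $\theta\ge2$, we have $Z_s(\theta)\le Z_s(2)^{\log_2\theta}$, and $Z_s(\theta)$ is nondecreasing in $s$. The running time is therefore
$$O(\log s)\cdot\big(L+nm\,e^{O(ns\ln n)}\big).$$
This is $L^{1+o(1)}$, because $s\ln n=O(\sqrt{\ln m}\,\ln\ln m)=o(\ln m)$.

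(ii) Suppose $\ln m<n^{0.1}$, so that $n\to\infty$. With probability $1-o(1)$, the conclusions of Lemmas 3–5 all hold, and Algorithm 2 returns without calling Algorithm 1. The test and the sketches take time $L^{1+o(1)}$. The calls to Solve take time
$$\sum_{\text{admissible}}m\,n^{O(\sigma(S)+1)}\le m\,n^{O(1)}\Big(\sum_{\text{admissible}}2^{\sigma(S)}\Big)^{O(\ln n)}\le e^{O(n^{0.93}\ln n)}=L^{o(1)}.\qquad\square$$

**Proof of Theorem 4.** (i) By Theorem 1, choose $s\ge1$ with $\Pr[\tau^*>s]\le\delta/4$ for all $m$. If $\tau^*<1/D$, some joint action has $W<n/(Dm)$. By (1), this has probability at most $(e/D)^n\le\delta/4$ for large $D$.

By Lemma 2, $\mathbb EZ_s(2)$ is bounded independently of $m$. So, for large $D$, with probability at least $1-\delta/4$ every candidate of level $s$ has $\sum_i|S_i|\le D$.

For a candidate and a joint action $q\ne p$ in its box, choose a player $i$ with $q_{-i}\ne p_{-i}$. The entry $c_i(q)$ is independent of the entries that determine whether the tuple is a candidate. A box has at most $2^{\sum_i|S_i|}$ elements. Hence the expected number of such pairs with $W(q)\le\eta$ is at most $\eta\,\mathbb EZ_s(2)$, which is at most $\delta/4$ for a small constant $\eta$.

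Outside these four exceptional events, every welfare-optimal NE $x$ is supported in a candidate and satisfies $1-x(p)\le W(x)/\eta\le ns/(\eta m)$. Taking $D\ge ns/\eta$ proves (i).

(ii) By Lemmas 3–5, with probability $1-o(1)$ every welfare-optimal NE is supported in a box with $2^{\sigma(S)}\le\exp(n^{0.93})$. At most $\sigma(S)\le2n^{0.93}$ players randomize in such a box. □
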